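# Group-Blind Selection under Perceived Bias: A Uniformly Best Mechanism for Nonincreasing Valuation Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

A group that expects less from being selected invests less, and ranking by score then under-represents it. Celis, Huang, Sohoni and Vishnoi quantified this effect for the top-$k$ rule and tuned two parameters to reduce it. We optimize instead over all group-blind mechanisms, with any number of tests, messages and lotteries. We use their large-population model with bounded valuations and linear merit. Ability and valuation are private and independent, and effort is nonnegative, has linear cost, and adds to the score.

Our main result is a theorem of Neyman–Pearson type for this two-dimensional screening problem. Every mechanism can be replaced by a two-test *hurdle mechanism*, described by one monotone function, that leaves the seats, welfare and effort of every group exactly unchanged. In every group with a nonincreasing valuation density, the replacement weakly raises the ability of those selected, in the sense of stochastic dominance. If all densities are nonincreasing, hurdle mechanisms therefore maximize average merit under any feasible closed constraints on representation and welfare. The dominance conclusion can fail for every density that is not nonincreasing. For arbitrary densities, possibly correlated with ability, and finitely many ability levels, we give an exact variational formula for the constrained optimum.

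## 1 Introduction

Entrance examinations are meant to find able candidates and to reward their work. A score mixes the two, and the work depends on what a candidate expects success to be worth. Celis, Huang, Sohoni and Vishnoi [3] study a contest in which each candidate privately knows an ability $a$ and a valuation $v$, and one group's valuations are scaled down by a factor $\rho$. In a large population, the top-$k$ rule selects those with $a+v$ above a cutoff. A modest bias can then exclude most of a group, although the rule never sees group labels.

They consider several remedies. Their optimization problem enlarges the number of seats or reduces the bias, and their other proposals treat the groups differently. An institution may be unable to do any of these things, and yet be free to change its procedure. It can test twice, draw lots, or offer candidates a choice of tracks. This leads to our question: *among all procedures that cannot see group labels, which one reaches a given level of representation and welfare with the best candidates?*

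This is a screening problem with two private dimensions, an unrestricted mechanism, and constraints across groups. The exact solutions in the literature reviewed below have one private dimension, restrict the rule, or have different incentive constraints. One might expect the optimum to depend in detail on the objective and on every distribution. We show that for nonincreasing valuation densities a single one-dimensional family contains an optimum for all the natural objectives.

**Our contributions.** We work throughout with a large population, valuations in $[0,1]$, nonnegative cumulative effort with linear cost, and merit equal to the final score. Except in item 3, ability is independent of valuation and group.

1. **A uniformly best mechanism.** Fix the average payoff at each valuation. This fixes the seats, welfare and effort of every group. Among all mechanisms with these averages, one hurdle mechanism selects the stochastically ablest candidates in every group with a nonincreasing valuation density (Theorem 4.1). The ability distribution only needs a finite mean.

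2. **Constrained design.** If all valuation densities are nonincreasing, as in the uniform model of [3], a hurdle mechanism maximizes merit or ability under any feasible closed constraints on group metrics (Corollary 4.2). The density condition in the dominance theorem cannot be weakened (Proposition 4.3).

3. **Arbitrary densities.** With finitely many ability levels, arbitrary valuation densities and arbitrary correlation, the optimal merit under linear group constraints is the infimum of an explicit ironing recursion (Theorem 4.4).

4. **Consequences for interventions.** In the uniform model with $\rho<1$, under a local condition on the ability density, the top-$k$ rule can be strictly improved in both representation and merit (Proposition 5.1). For Gaussian abilities we determine the limiting cost of a representation constraint as seats become scarce (Proposition 5.2).

## 2 Related work

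*Contests and group-blind policy.* Our model and metrics come from [3]. Olszewski and Siegel [17] study the large-population approximation of contests. Chan and Eyster [4] and Fryer and Loury [9] show how a ban on group labels leads to randomized selection. Liu, Garg and Borgs [14] study rank-based rewards with strategic effort, and show that randomizing a two-level policy increases access. We optimize over all mechanisms, with ability and valuation as separate private parameters.

*Screening with manipulable scores.* Frankel and Kartik [7] study agents who differ both in their natural score and in their propensity to raise it. The design problems in [8] and [1] keep both dimensions and use linear rules. Perez-Richet and Skreta [18, 19] derive optimal tests and approval mechanisms when the natural score is the private information. Li and Qiu [12, 13] study allocation among many agents with ordered types. The use of a gradually rising lottery to remove the gain from manipulation appears in this literature and in Braverman and Garg [2]. Qian and Yu [20] allow heterogeneous manipulation ability, and prove second-order optimality of a dual-track rule along a sequence of markets. Theorems 4.1 and 4.4 are exact for the continuum model and allow constraints across groups.

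*Mechanism design and proof techniques.* We use Myerson's representation of a one-dimensional mechanism as a random price [15]. The recursion in Theorem 4.4 adapts the repeated ironing of the FedEx problem of Fiat, Goldner, Karlin and Koutsoupias [6]. Devanur and Weinberg [5] combine such ironing with additional multipliers for private budgets. The difference here is that imitating another ability level has a finite, positive cost. The form of Theorem 4.1 follows the complete class theorems of Karlin and Rubin [10]. Its proof treats a convex envelope as the solution of an obstacle problem, a view developed by Oberman [16].

## 3 Model and metrics

There is a unit mass of agents, divided into groups $G_1,\dots,G_L$ with shares $\alpha_1,\dots,\alpha_L$. An agent in $G_\ell$ has a valuation $v$ with density $p_\ell$ on $[0,1]$. Her ability $a\in\mathbb R$ has a law $p_a$ with finite mean, which may have atoms. Except in Theorem 4.4, ability is independent of valuation and group. Both $a$ and $v$ are private.

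Effort is nonnegative. An agent's score at any time is her ability plus the effort she has exerted so far. Her payoff is $v$ if she is selected, minus her total effort in any case. We write $x_+=\max\{x,0\}$ and $[x]_0^1=\min\{x_+,1\}$.

In the *uniform model* of [3] there are two groups, $\alpha_2=\alpha\in(0,1)$, $p_1$ is uniform on $[0,1]$, and $p_2$ is uniform on $[0,\rho]$. The *top-$k$ rule* with capacity $c$ means the limiting outcome described in [3]. It selects the agents with $a+v\ge t$, where $\Pr[a+v\ge t]=c$, and a selected agent has score $\max\{a,t\}$.

**Mechanisms.** A *group-blind mechanism* may exchange messages with an agent, randomize, and observe her score any number of times. It does not observe her group or pay her money, and she may leave at any time. A single agent does not affect the aggregate.

Let $M(a)\subseteq[0,1]\times[0,\infty)$ be the set of pairs (selection probability, expected effort) that an agent of ability $a$ can obtain. Our upper bounds use only two facts:

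$$
(0,0)\in M(a),\qquad\qquad (q,e)\in M(a'),\ a'>a\ \Longrightarrow\ (q,\,e+a'-a)\in M(a). \tag{1}
$$

The second holds because an agent can invest $a'-a$ at the outset and then behave as one of ability $a'$. Each agent chooses an optimal pair. The *payoff function* of the mechanism is

$$U(a,v)=\sup_{(q,e)\in M(a)}(vq-e).$$

Call a function on $[0,1]$ *admissible* if it is convex, vanishes at $0$, and has all slopes in $[0,1]$. These are exactly the functions $v\mapsto\mathbb E(v-X)_+$ with $X$ a random variable in $[0,1]$. The distribution function of $X$ on $[0,1)$ is the right derivative.

**Lemma 3.1 (Implementable payoffs).** *A function $U:\mathbb R\times[0,1]\to\mathbb R$ is the payoff function of a group-blind mechanism if and only if*

- **(U1)** *$U(a,\cdot)$ is admissible for every $a$, and*
- **(U2)** *$U(a,v)-a$ is nonincreasing in $a$ for every $v$.*

*Proof.* Necessity follows from (1). Conversely, write $U(s,v)=\mathbb E(v-X_s)_+$. Test the agent and, if her score is $s$, immediately draw a target $X_s$. Select her if a second test shows that her score has risen by at least $X_s$. Her expected continuation payoff at score $s$ is $U(s,v)$. Investing $d$ before the first test yields $U(a+d,v)-d\le U(a,v)$, so her optimal payoff is $U(a,v)$. ∎

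We call this implementation the *two-test form* of $U$. In it, only selected agents exert effort.

**Metrics.** In any mechanism, the probability chosen by type $(a,v)$ is a subgradient of $U(a,\cdot)$ at $v$. For almost every $v$ it equals $\partial_vU$, and her expected effort is $v\,\partial_vU-U$. Define the *profile*

$$R(v)=\mathbb E_{a\sim p_a}\,U(a,v),$$

which is admissible. The selection rate, welfare and average effort of $G_\ell$ are

$$
\mathcal R_\ell=\int_0^1R'\,p_\ell\,dv,\qquad \mathcal S_\ell=\int_0^1R\,p_\ell\,dv,\qquad \mathcal E_\ell=\int_0^1(vR'-R)\,p_\ell\,dv. \tag{2}
$$

The profile thus determines the capacity $c=\sum_\ell\alpha_\ell\mathcal R_\ell$, as well as the representation and welfare ratios of [3]. It does not determine which abilities are selected. We record these by

$$\mathcal A_\ell(y)=\Pr[\text{selected and }a>y\mid G_\ell].$$

For $c>0$, the *average merit* $\mathcal{RV}$ is the mean final score of the selected agents. This is the average revenue of [3] for the merit function $m(s)=s$. It satisfies

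$$
c\cdot\mathcal{RV}\ \le\ \mathbb E[a\,\mathbf 1\{\text{selected}\}]+\sum_\ell\alpha_\ell\mathcal E_\ell, \tag{3}
$$

with equality in two-test form.

## 4 Theoretical results: optimal group-blind mechanisms

**Definition 4.1 (Hurdle mechanism).** A *hurdle schedule* is a nonincreasing function $h:\mathbb R\to[0,1]$. Define

$$
T_h(s,q)=\sup_{b\le s}\{q\,h(b)-(s-b)\},\qquad U_h(s,v)=\max_{q\in[0,1]}\{vq-T_h(s,q)\}. \tag{4}
$$

The *hurdle mechanism* for $h$ is the two-test form of $U_h$.

Lemma 6.1 shows that $U_h$ is implementable. The interpretation is that an agent of ability $b$ is meant to gain nothing unless her valuation exceeds $h(b)$. An agent with first score $s$ is offered probability $q$ for expected effort $T_h(s,q)$. This is the least effort at which no marginal type $(b,h(b))$ with $b\le s$ gains by climbing to $s$ and taking the offer.

Two special cases show the range of the family.

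- If $h$ is $1$-Lipschitz, then $T_h(s,q)=q\,h(s)$, and the mechanism sets the personal cutoff $s+h(s)$. The choice $h(s)=[t-s]_0^1$ reproduces the top-$k$ rule.
- If $h$ drops from $1$ to $0$ at $\theta$, the mechanism selects with probability $[s-\theta]_0^1$ and induces no effort.

**Theorem 4.1 (Uniformly best mechanism).** *Let ability be independent of valuation and group, with finite mean. Let $R$ be any admissible function.*

1. *Some hurdle mechanism has profile $R$.*
2. *For every such hurdle mechanism, and every group-blind mechanism with profile $R$ and payoff function $U$,*
$$
\mathbb E\big[U_h(a,v)\mathbf 1\{a>y\}\big]\ \ge\ \mathbb E\big[U(a,v)\mathbf 1\{a>y\}\big]\qquad\text{for all }y\in\mathbb R,\ v\in[0,1]. \tag{5}
$$
*In particular, $R$ determines $U_h(a,\cdot)$ for $p_a$-almost every $a$.*
3. *The two mechanisms have the same $\mathcal R_\ell$, $\mathcal S_\ell$ and $\mathcal E_\ell$ for every $\ell$. If $p_\ell$ is nonincreasing on $\{v:R(v)>0\}$, then the hurdle mechanism has weakly larger $\mathcal A_\ell(y)$ for every $y$. If this condition holds for all groups and $c>0$, it also has weakly larger average merit.*

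The schedule $h$ depends only on $R$ and $p_a$. Finding it requires no knowledge of the group shares, the valuation densities, or the size of the bias. For nonincreasing densities, once the profile is fixed, there is no trade-off between the quality of one group's admits and another's, or between different parts of the ability distribution.

**Corollary 4.2 (Constrained design).** *In the setting of Theorem 4.1, let every $p_\ell$ be nonincreasing. Fix a capacity $c>0$ and require $(\mathcal R_\ell,\mathcal S_\ell,\mathcal E_\ell)_{\ell\le L}$ to lie in a given closed set. If these constraints are feasible, a hurdle mechanism maximizes $\mathcal{RV}$ among all group-blind mechanisms that meet them. The same holds for the objective $\mathbb E[w(a)\mid\text{selected}]$, for every nondecreasing $p_a$-integrable $w$.*

The next result shows that part 3 of the theorem needs its condition on the density.

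**Proposition 4.3 (Sharpness).** *Let $p_1$ be a density on $[0,1]$ that is not almost everywhere equal to a nonincreasing function. There are a two-point ability law and a mechanism that selects strictly abler agents from $G_1$ than the hurdle mechanism with the same profile.*

**Arbitrary densities.** We now drop both monotonicity and independence. Let ability take values $a_1<\dots<a_N$, and put $\delta_i=a_{i+1}-a_i$. Let $p_{\ell i}(v)\,dv$ be the mass of agents in $G_\ell$ with ability $a_i$ and valuation in $dv$.

A target $x$ at level $i$ gives this subpopulation seats, welfare and total merit equal to

$$\int_x^1p_{\ell i}\,dv,\qquad \int_x^1(v-x)\,p_{\ell i}\,dv,\qquad (a_i+x)\int_x^1p_{\ell i}\,dv.$$

By Lemma 3.1, we may restrict attention to two-test forms, since these preserve seats and welfare and weakly raise merit. Maximizing total merit under a capacity constraint and linear group constraints, such as $\mathcal R_2\ge\tau\mathcal R_1$, therefore takes the form

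$$
\max\ \sum_i\mathbb E\,\Phi_i(X_i)\qquad\text{subject to}\qquad\sum_i\mathbb E\,\Psi_i^k(X_i)\ge0\quad(k=1,\dots,K). \tag{6}
$$

Here $\Phi_i$ and $\Psi^k_i$ are continuous on $[0,1]$, and $X_i$ is the target that a two-test mechanism uses at level $a_i$.

For a continuous function $J$ on $[0,1]$, let $\widehat J$ be its least concave majorant. Given $\lambda\in\mathbb R_{\ge0}^K$ and $\pi\in\mathbb R_{\ge0}^{N-1}$, put $\Phi_i^\lambda=\Phi_i+\sum_k\lambda_k\Psi_i^k$ and define

$$
J_1=\Phi_1^\lambda,\qquad H_i(x)=\max_{x'\in[0,1]}\big\{\widehat J_i(x')-\pi_i(x'-x)_+\big\},\qquad J_{i+1}=\Phi_{i+1}^\lambda+H_i. \tag{7}
$$

Each step irons the current curve and clips its slope to $[0,\pi_i]$.

**Theorem 4.4 (Optimal value for arbitrary densities).** *With finitely many ability levels, if (6) is feasible, then its maximum is attained and equals*

$$\inf_{\lambda\ge0,\ \pi\ge0}\Big\{\sum_{i<N}\pi_i\delta_i+\max_{x\in[0,1]}J_N(x)\Big\}.$$

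**Remark 4.5 (Concealing ability).** As in [3], an agent cannot score below her ability, and the two-test form relies on this. Suppose instead that agents can underperform at no cost. Facts (1) still hold, so the upper bounds remain valid. Since $U_h$ is nondecreasing in ability, a hurdle mechanism still works if its target is collected through a fee or a task whose cost does not depend on ability. The conclusions of Theorem 4.1 on seats, welfare and ability then persist. The conclusion on merit requires the task to add to the score.

**Key ideas in the proof of Theorem 4.1.** At a fixed valuation, we would like payoff to rise with ability as fast as (U2) permits, along a ramp $(a-b)_+$. Ramps chosen separately for each valuation can violate convexity in $v$. A hurdle mechanism is the largest admissible function that lies below a family of ramps.

At each valuation, this function follows its ramp up to some ability, and has no kink in $v$ at any higher ability. In the first region, no competing payoff function rises faster in $a$. In the second, none is less convex in $v$. Together these facts give a minimum principle for the difference of the two sides of (5). Brouwer's theorem then places the ramps so that the profile is $R$.

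## 5 Analysis: intervention design

In the uniform model, $\mathcal R_2=R(\rho)/\rho\le R(1)=\mathcal R_1$, so the representation ratio is $r_{\mathcal R}=\mathcal R_2/\mathcal R_1$. In [3], raising this ratio at a fixed bias is paid for with merit. Once the procedure can change, the first improvement is free.

**Proposition 5.1 (The top-$k$ rule is dominated).** *Consider the uniform model with $\rho<1$, and let $t$ be the top-$k$ cutoff for capacity $c$. Suppose $p_a$ has a density that is continuous and positive at $t-\rho$. Then some hurdle mechanism with capacity $c$ has strictly larger $r_{\mathcal R}$ and strictly larger $\mathcal{RV}$ than the top-$k$ rule.*

Next consider two groups with arbitrary densities on $[0,1]$. For $\tau\in[0,1]$, let $\mathrm{OPT}(c,\tau)$ be the supremum of $\mathcal{RV}$ over mechanisms with capacity $c$ and $\mathcal R_2\ge\tau\mathcal R_1$. Write $\bar F_\ell(x)=\int_x^1p_\ell\,dv$ and $\bar F=\alpha_1\bar F_1+\alpha_2\bar F_2$. Define

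$$
e_\tau=\sup\left\{\frac{\mathbb E[X\bar F(X)]}{\mathbb E\,\bar F(X)}\ :\ \mathbb E\,\bar F_2(X)\ge\tau\,\mathbb E\,\bar F_1(X),\quad \mathbb E\,\bar F(X)>0\right\},
$$

where $X$ ranges over random variables in $[0,1]$. This is the supremum of effort per seat under the constraint.

**Proposition 5.2 (Highly selective contests).** *Let ability be Gaussian with positive variance and independent of valuation and group. Define $a_c$ by $\Pr[a>a_c]=c$. As $c\to0$,*

$$\mathrm{OPT}(c,\tau)=a_c+e_\tau+o(1).$$

*In the uniform model with $\rho<1$, if $\tau(1-\alpha+\alpha\tau)\ge(1-\alpha)(1/\rho-\tau)$, then*

$$e_\tau=\frac{\rho(1-\tau)}{1-\rho\tau}.$$

In this limit, representation costs effort but no ability. For $\rho=0.8$ and $\alpha=0.5$ we have $e_0=1$ and $e_{0.8}=4/9$. The 80% rule thus costs $5/9$ of a score unit, while merit itself grows without bound.

Adding seats to the top-$k$ rule is far more expensive in the same example. With $\eta=(1-\rho)/2$, that rule has

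$$r_{\mathcal R}\le\frac{\Pr[a>t-\rho]}{\eta\,\Pr[a>t-\rho-\eta]},$$

which tends to $0$ as $t\to\infty$. Meeting the 80% rule therefore keeps its cutoff, and hence its average merit, bounded above.

## 6 Proof of Theorem 4.1

We first establish the basic properties of hurdle mechanisms. We then prove comparison and existence on a finite grid of valuations, and finally refine the grid.

### 6.1 Basic properties

**Lemma 6.1 (Feasibility and compactness).**

1. *$U_h$ satisfies (U1) and (U2) and is nondecreasing in ability.*
2. *$\sup|U_h-U_{h'}|\le\sup|h-h'|$.*
3. *Every sequence of hurdle schedules has a subsequence along which $U_{h_n}\to U_h$ pointwise, for some hurdle schedule $h$.*

*Proof.* We have $T_h\ge0$ and $T_h(s,0)=0$, which gives (U1). The function $T_h(s,q)+s=\sup_{b\le s}\{qh(b)+b\}$ is nondecreasing in $s$, which gives (U2). The function $T_h(s,q)=\sup_{d\ge0}\{qh(s-d)-d\}$ is nonincreasing in $s$, so $U_h$ is nondecreasing in $s$. Part 2 is immediate from (4).

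For part 3, Helly's selection theorem gives a subsequence with $h_n\to h$ pointwise. Fix $s$ and $q$. Taking limits for each $b$ gives $\liminf T_{h_n}(s,q)\ge T_h(s,q)$.

For the reverse inequality, note that only $b\in[s-1,s]$ matters in (4). Pass to a subsequence that realizes the limit superior and along which near-maximizers $b_n$ converge to some $b$. For each $\varepsilon>0$, eventually $h_n(b_n)\le h_n(b-\varepsilon)$. Hence

$$\limsup T_{h_n}(s,q)\le q\,h(b-\varepsilon)-(s-b)\le T_h(s,q)+\varepsilon.$$

So $T_{h_n}(s,\cdot)\to T_h(s,\cdot)$. These functions are $1$-Lipschitz, so the convergence is uniform in $q$, and $U_{h_n}(s,v)\to U_h(s,v)$. ∎

### 6.2 An obstacle problem on a grid

Fix $n\ge1$ and let $v_j=j/n$ for $0\le j\le n$. For a vector $w=(w_0,\dots,w_n)$, define its *kinks* by

$$\kappa_j(w)=w_{j+1}-2w_j+w_{j-1}\quad(1\le j<n),\qquad \kappa_n(w)=\tfrac1n-(w_n-w_{n-1}).$$

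Each $\kappa_j$ is affine, so it commutes with averaging. We apply $\kappa_j$ to functions through their grid values. Admissible functions have nonnegative kinks.

We use the following observation twice:

$$
\text{if }j\ge1\text{ is the least index minimizing }w_j-w'_j,\text{ then }\kappa_j(w)>\kappa_j(w'). \tag{8}
$$

Indeed, $w-w'$ strictly decreases from $j-1$ to $j$ and, if $j<n$, does not decrease from $j$ to $j+1$.

For $\mathbf b\in[-\infty,\infty]^n$, define *obstacles* $o_j(a)=(a-b_j)_+\in[0,\infty]$ for $j\ge1$, and $o_0=0$. Put

$$
T^{\mathbf b}(a,q)=\max_{0\le j\le n}\{qv_j-o_j(a)\},\qquad U^{\mathbf b}(a,v)=\max_{q\in[0,1]}\{vq-T^{\mathbf b}(a,q)\}.
$$

These are exactly the hurdle mechanisms with grid-valued schedules. Given a grid-valued $h$, set $b_j=\sup\{a:h(a)\ge v_j\}$, with $\sup\emptyset=-\infty$. Given $\mathbf b$, set $h(a)=\max(\{0\}\cup\{v_j:a\le b_j\})$. In both cases, substituting into (4) gives $T_h=T^{\mathbf b}$.

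Define the *contact set*

$$C_j=\{a:U^{\mathbf b}(a,v_j)=o_j(a)\}.$$

**Lemma 6.2 (Contact or no kink).** *For $1\le j\le n$:*

1. *$0\le U^{\mathbf b}(a,v_j)\le o_j(a)$ for all $a$.*
2. *If $a\in C_j$ and $a'<a$, then $a'\in C_j$.*
3. *If $a\notin C_j$, then $\kappa_j(U^{\mathbf b}(a,\cdot))=0$.*

*Proof.* The line $v\mapsto qv-T$ lies below $o_j(a)$ at every $v_j$ if and only if $T\ge T^{\mathbf b}(a,q)$. An admissible function is the upper envelope of its supporting lines with slopes in $[0,1]$. So $U^{\mathbf b}(a,\cdot)$ is the largest admissible function below the obstacles. This proves part 1.

For part 2, the set $C_j$ is empty if $b_j=-\infty$. Otherwise it contains every $a\le b_j$. On $a\ge b_j$, the nonnegative gap $a-b_j-U^{\mathbf b}(a,v_j)$ is nondecreasing by (U2).

For part 3, suppose that $a\notin C_j$ and the kink at $j$ is positive. Take the grid values of $U^{\mathbf b}(a,\cdot)$ and raise the $j$th one slightly. The kink at $j$ stays positive. The other kinks and the first slope do not decrease. The piecewise linear interpolant is therefore admissible and still lies below the obstacles, which contradicts maximality. ∎

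### 6.3 A minimum principle

Let $a(\zeta)$, for $0<\zeta<1$, be the quantile function of $p_a$.

**Lemma 6.3 (Comparison).** *Let $U$ satisfy (U1) and (U2), and let $\mathbf b\in[-\infty,\infty]^n$. For $z\in[0,1]$ and $0\le j\le n$, put*

$$D_j(z)=\int_z^1\big(U^{\mathbf b}-U\big)(a(\zeta),v_j)\,d\zeta.$$

*Then $D_j(z)\ge\min_iD_i(0)$ for all $j$ and $z$.*

*Proof.* The functions $D_j$ are continuous, $D_0\equiv0$, and $D_j(1)=0$. Let $\mu=\min_{j,z}D_j(z)$, and suppose that $\mu<\min_iD_i(0)$. Then $\mu<0$. Let $j$ be the least index for which $D_j$ attains $\mu$, so $j\ge1$.

By Lemma 6.2(2), there is $z_j\in[0,1]$ such that $a(\zeta)\in C_j$ for $\zeta<z_j$ and $a(\zeta)\notin C_j$ for $\zeta>z_j$.

On $(0,z_j)$ the integrand equals $(a(\zeta)-b_j)_+-U(a(\zeta),v_j)$. It is nonpositive while $a(\zeta)\le b_j$, and nondecreasing afterwards by (U2). Once it is positive, it therefore stays positive. So on $[0,z_j]$ the function $D_j$ is first nondecreasing and then nonincreasing, and its minimum over that interval is attained at an endpoint. Since $D_j(0)>\mu$ and $D_j(1)>\mu$, there is $z\in[z_j,1)$ with $D_j(z)=\mu$.

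Let $w$ and $w'$ be the grid values of $U^{\mathbf b}(a(\zeta),\cdot)$ and $U(a(\zeta),\cdot)$, averaged over $\zeta\in(z,1)$. Lemma 6.2(3) and (U1) give

$$\kappa_j(w)=0\le\kappa_j(w').$$

But $w_i-w'_i=D_i(z)/(1-z)$, and the least index minimizing this is $j$. This contradicts (8). ∎

### 6.4 Matching the profile

**Lemma 6.4 (Existence on the grid).** *For every admissible $R$ there is $\mathbf b$ such that $\mathbb E\,U^{\mathbf b}(a,v_j)=R(v_j)$ for all $j$.*

*Proof.* Put $R^{\mathbf b}=\mathbb E\,U^{\mathbf b}(a,\cdot)$ and $\Delta_j(\mathbf b)=R^{\mathbf b}(v_j)-R(v_j)$. Replacing $o_j$ by $\min\{o_j,1\}$ does not change $T^{\mathbf b}$. Hence $U^{\mathbf b}(a,v)$ is continuous in $\mathbf b\in[-\infty,\infty]^n$, and so is $\Delta_j$, by bounded convergence.

Let $\beta:[0,1]\to[-\infty,\infty]$ be an increasing homeomorphism, applied to vectors coordinatewise. By Brouwer's theorem, the map

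$$x\longmapsto\Big(\big[x_j+\Delta_j(\beta(x))\big]_0^1\Big)_{j=1}^n$$

has a fixed point $x\in[0,1]^n$. Let $\mathbf b=\beta(x)$.

If $\Delta_j>0$, then $x_j=1$ and $b_j=\infty$. Thus $R^{\mathbf b}(v_j)=0\le R(v_j)$, a contradiction.

If some $\Delta_j$ is negative, let $j$ be the least minimizing index. Then $j\ge1$, $x_j=0$ and $b_j=-\infty$. So $C_j$ is empty, and Lemma 6.2(3) gives $\kappa_j(R^{\mathbf b})=0\le\kappa_j(R)$. This contradicts (8). ∎

### 6.5 Completing the proof of Theorem 4.1

*Part 1.* For each $n$, Lemma 6.4 gives a schedule $h_n$ whose profile agrees with $R$ on the grid, and so is within $1/n$ of $R$ everywhere. By Lemma 6.1(3) and bounded convergence, a limiting schedule $h$ has profile $R$.

*Part 2.* Let $h$ be any schedule with profile $R$. Round it down to $\lfloor nh\rfloor/n$, and let $U^{\mathbf b}$ be the resulting payoff function. By Lemma 6.1(2), $|U^{\mathbf b}-U_h|\le1/n$. Since $U$ also has profile $R$, we have $D_i(0)\ge-1/n$ for all $i$. Lemma 6.3 now gives

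$$\int_z^1(U_h-U)(a(\zeta),j/n)\,d\zeta\ \ge\ -\frac2n\qquad\text{for all }j\text{ and }z.$$

Let $n\to\infty$ with $j/n\to v$, and take $z=\Pr[a\le y]$. This proves (5).

If two hurdle mechanisms have profile $R$, then (5) holds in both directions for every $y$. Their payoff functions thus agree $p_a$-almost everywhere at each rational $v$, and by continuity at all $v$.

*Part 3.* The first claim follows from (2). Fix $y$, and let $D(v)\ge0$ be the left side of (5) minus the right side. The function $D$ is Lipschitz. By independence and Fubini's theorem, the gain in $\mathcal A_\ell(y)$ is $\int_0^1D'p_\ell\,dv$.

Let $v_*=\max\{v:R(v)=0\}$. Both payoff functions vanish almost surely on $[0,v_*]$, so $D=0$ there. For $u>0$, the set $\{v>v_*:p_\ell(v)>u\}$ is an interval, possibly empty, with endpoints $v_*$ and some $r(u)\ge v_*$. Therefore

$$\int_0^1D'(v)\,p_\ell(v)\,dv=\int_0^\infty\!\!\int_{v_*}^{r(u)}D'(v)\,dv\,du=\int_0^\infty D(r(u))\,du\ \ge\ 0.$$

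The selected masses are equal, so this is stochastic dominance of the selected abilities. If it holds in every group, the first term on the right of (3) weakly rises and the second is unchanged. The hurdle mechanism attains equality in (3), so its average merit is weakly larger. ∎

## 7 Omitted proofs from Sections 4 and 5

### 7.1 Proof of Corollary 4.2

By Theorem 4.1, there is a maximizing sequence of feasible hurdle mechanisms. Pass to a subsequence as in Lemma 6.1(3). Pointwise convergence of convex functions implies convergence of their derivatives almost everywhere. By dominated convergence, the metrics (2), the right side of (3), and $\mathbb E[w(a)\mathbf 1\{\text{selected}\}]$ all converge. The limiting hurdle mechanism is therefore feasible and optimal. ∎

### 7.2 Proof of Proposition 4.3

The distribution function of $p_1$ is not concave. So there are $x_1<x_2<x_3$ in $[0,1]$ such that $p_1$ has a strictly smaller average on $I=[x_1,x_2]$ than on $I'=[x_2,x_3]$. Let $d=\frac13\min\{|I|,|I'|\}$, and let ability be uniform on $\{-d,d\}$. Put

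$$R(v)=\tfrac13\sum_{i=1}^3(v-x_i)_+.$$

For $B=[l,r]\in\{I,I'\}$, define

$$\varphi_B(v)=\frac{(v-l)_+-(v-r)_+}{r-l},\qquad U^B(a,v)=R(v)+\max\{-d,\min\{a,d\}\}\,\varphi_B(v).$$

The perturbation moves at most $1/3$ of the target's probability between $l$ and $r$, so (U1) holds. Since $0\le\varphi_B\le1$, (U2) holds. Both $U^I$ and $U^{I'}$ have profile $R$.

Let $U_h$ have profile $R$, and put

$$\Delta=U_h(d,\cdot)-R=\tfrac12\big(U_h(d,\cdot)-U_h(-d,\cdot)\big).$$

By (U2), $\Delta\le d$. On $[0,x_1]$ we have $R=0$, so $\Delta=0$. On $I$, the convex functions $U_h(\pm d,\cdot)$ have an affine sum, so $\Delta$ is affine. These three facts give $\Delta\le d\,\varphi_I$. Applying (5) to $U^I$ with $y=0$ gives the reverse inequality.

The hurdle mechanism thus selects an agent of $G_1$ with ability $d$ with probability $\mathcal R_1+\frac{d}{|I|}\int_Ip_1\,dv$. Under $U^{I'}$ this probability is $\mathcal R_1+\frac{d}{|I'|}\int_{I'}p_1\,dv$, which is strictly larger. ∎

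### 7.3 Proof of Theorem 4.4

Put $U_i(v)=\mathbb E(v-X_i)_+$. The target laws come from a mechanism if and only if

$$U_{i+1}\le U_i+\delta_i\qquad\text{for all }i<N. \tag{9}$$

Necessity is (U2). For sufficiency, interpolate linearly between ability levels, extend constantly beyond them, and apply Lemma 3.1.

*Upper bound.* Fix $\lambda$ and $\pi$. The function $H_i$ in (7) is concave, as a partial maximum of a jointly concave function. It is also nondecreasing, $\pi_i$-Lipschitz, and at least $J_i$. Hence

$$H_i(x)=H_i(1)-\int(v-x)_+\,d\gamma_i(v)$$

for a nonnegative measure $\gamma_i$ on $(0,1]$ of mass at most $\pi_i$. By (9),

$$\mathbb E\,J_i(X_i)-\mathbb E\,H_i(X_{i+1})\le\int(U_{i+1}-U_i)\,d\gamma_i\le\pi_i\delta_i.$$

For any feasible mechanism, summing (7) gives

$$\sum_i\mathbb E\,\Phi_i(X_i)\le\sum_i\mathbb E\,\Phi_i^\lambda(X_i)\le\mathbb E\,J_N(X_N)+\sum_{i<N}\pi_i\delta_i\le\max J_N+\sum_{i<N}\pi_i\delta_i.$$

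*Lower bound.* Let $\Gamma$ be the set of joint laws of $(X_1,\dots,X_N,Y_1,\dots,Y_{N-1})$ on $[0,1]^{2N-1}$ with

$$\mathbb E[X_i\mid X_{i+1},Y_i]\le X_{i+1}+Y_i\qquad(i<N).$$

Equivalently, $\mathbb E[\phi(X_{i+1},Y_i)(X_i-X_{i+1}-Y_i)]\le0$ for all continuous $\phi\ge0$. So $\Gamma$ is convex and weakly compact. For a law in $\Gamma$, Jensen's inequality gives

$$U_i(v)\ge\mathbb E(v-X_{i+1}-Y_i)_+\ge U_{i+1}(v)-\mathbb E\,Y_i.$$

Thus the conditions $\mathbb E\,Y_i\le\delta_i$ imply (9). Define

$$\mathcal L=\sum_i\mathbb E\,\Phi_i^\lambda(X_i)+\sum_{i<N}\pi_i(\delta_i-\mathbb E\,Y_i).$$

By the minimax theorem [11], a function that is affine and continuous in each of two arguments, one in a compact convex set and the other in a convex set, satisfies $\max\inf=\inf\max$. Hence

$$\max_\Gamma\ \inf_{\lambda,\pi\ge0}\mathcal L=\inf_{\lambda,\pi\ge0}\ \max_\Gamma\mathcal L.$$

The inner infimum on the left equals the objective of (6) if the law satisfies the constraints of (6) and $\mathbb E\,Y_i\le\delta_i$ for all $i$. Otherwise it is $-\infty$. So the left side, when finite, is the value of a feasible mechanism. It remains to show that

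$$\max_\Gamma\mathcal L\ \ge\ \max J_N+\sum_{i<N}\pi_i\delta_i\qquad\text{for every }\lambda,\pi\ge0.$$

We construct a suitable law from the top level down. Let $X_N$ be a maximizer of $J_N$. Given $X_{i+1}=x$, choose a maximizer $x'$ in (7) and set $Y_i=(x'-x)_+$. Draw $X_i$ from a law on at most two points, with mean $x'$, under which $J_i$ has mean $\widehat J_i(x')$.

The resulting law has finite support and belongs to $\Gamma$. It satisfies

$$\mathbb E\,J_i(X_i)-\pi_i\,\mathbb E\,Y_i=\mathbb E\,H_i(X_{i+1}).$$

Summing over $i$ gives $\mathcal L=\max J_N+\sum_{i<N}\pi_i\delta_i$. By the upper bound and feasibility, the common value is finite and equals the optimum of (6). ∎

### 7.4 Proof of Proposition 5.1

Take $u$ near $t$ and a small $\varepsilon>0$. Let $W=\{s:|u-s-\rho|<\varepsilon\}$. Define $h(s)=\rho-\varepsilon$ on $W$ and $h(s)=[u-s]_0^1$ elsewhere. This is a hurdle schedule.

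By (4), the target outside $W$ is $[u-s]_0^1$. Inside $W$,

$$T_h(s,q)=\max\{q(\rho-\varepsilon),\ q(\rho+\varepsilon)-(s-u+\rho+\varepsilon)\}.$$

So there the target takes the values $\rho\pm\varepsilon$ and has mean $u-s$.

*Seats.* Since $\bar F_1(x)=1-x$ is affine, $G_1$ receives the same seats as under the cutoff $u$. Since $\bar F_2(x)=(1-x/\rho)_+$, the group $G_2$ receives additional seats of mass

$$\gamma(u,\varepsilon)=\frac{\alpha}{2\rho}\,\mathbb E\big(\varepsilon-|u-\rho-a|\big)_+=\Theta(\varepsilon^2),$$

uniformly for $u$ near $t$.

The function $C(u)=\Pr[a+v\ge u]$ is Lipschitz and strictly decreasing near $t$. For small $\varepsilon$, the intermediate value theorem gives $u>t$, near $t$, with $C(u)+\gamma(u,\varepsilon)=c$. The Lipschitz bound gives $u-t=\Omega(\varepsilon^2)$. At this $u$, the group $G_1$ has strictly fewer seats than under the cutoff $t$. So $G_2$ has strictly more, and $r_{\mathcal R}$ rises.

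*Merit.* We have

$$c\cdot\mathcal{RV}=cu+\mathbb E[(a+X_a-u)\bar F(X_a)].$$

Abilities outside $W$ contribute $\mathbb E(a-u)_+$ to the last expectation. For $a\in W$, the variable $a+X_a-u$ has mean zero and absolute value at most $2\varepsilon$. Since $\bar F$ is Lipschitz, such an ability contributes $O(\varepsilon^2)$. As $\Pr[a\in W]=O(\varepsilon)$,

$$c\cdot\mathcal{RV}=g(u)+O(\varepsilon^3),\qquad\text{where } g(u)=cu+\mathbb E(a-u)_+.$$

The top-$k$ rule has total merit $g(t)$. The function $g$ is convex, and its right derivative at $t$ is $c-\Pr[a>t]$. This is positive, because a positive mass of agents with ability near $t-\rho$ is selected. The gain in total merit is thus $\Omega(\varepsilon^2)-O(\varepsilon^3)$, which is positive for small $\varepsilon$. ∎

### 7.5 Proof of Proposition 5.2

*Upper bound.* Write the profile of a feasible mechanism as $\mathbb E(v-X)_+$. By (2), $\mathcal R_\ell=\mathbb E\,\bar F_\ell(X)$ and $\mathcal E_\ell=\mathbb E[X\bar F_\ell(X)]$. So effort per seat is at most $e_\tau$. The mean ability of any selected mass $c$ is at most $\mathbb E[a\mid a>a_c]=a_c+o(1)$. Now apply (3).

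*Lower bound.* Fix any $X$ allowed in the definition of $e_\tau$, and let $k=\mathbb E\,\bar F(X)$. For $c<k$, use the two-test form of

$$U(a,v)=[a-\theta]_0^1\ \mathbb E(v-X)_+,\qquad\text{where }k\,\mathbb E[a-\theta]_0^1=c.$$

This function satisfies (U1) and (U2). The mechanism has capacity $c$, meets the representation constraint, and has effort per seat $\mathbb E[X\bar F(X)]/k$. It selects only abilities above $\theta$.

For fixed $\eta\in(0,1)$, we have $\Pr[a>\theta+\eta]\le c/(k\eta)$. Gaussian tails give $\Pr[a>a_c-\eta]/c\to\infty$. Hence $\theta\ge a_c-2\eta$ for small $c$. Since $\eta$ and $X$ are arbitrary, the lower bound follows.

*The uniform model.* Let $x_\tau=\rho(1-\tau)/(1-\rho\tau)$. Then $\bar F_2(x_\tau)=\tau\bar F_1(x_\tau)$, so $e_\tau\ge x_\tau$. Put

$$\lambda=\frac{\bar F(x_\tau)}{1/\rho-\tau},\qquad \Lambda(x)=(x-x_\tau)\bar F(x)+\lambda\big(\bar F_2(x)-\tau\bar F_1(x)\big).$$

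On $[0,\rho]$, the function $\Lambda$ is a concave quadratic with a double zero at $x_\tau$. On $[\rho,1]$,

$$\Lambda(x)=(1-x)\big((1-\alpha)(x-x_\tau)-\lambda\tau\big).$$

Since $\bar F(x_\tau)=(1-\alpha+\alpha\tau)(1-x_\tau)$, the stated condition gives $\lambda\tau\ge(1-\alpha)(1-x_\tau)$. So $\Lambda\le0$ on $[0,1]$. For any allowed $X$, taking expectations gives $\mathbb E[(X-x_\tau)\bar F(X)]\le0$. Hence $e_\tau=x_\tau$. ∎

## 8 Conclusion, limitations, and future work

With independent abilities and nonincreasing valuation densities, group-blind design separates into two decisions. The institution first chooses a profile, which settles representation, welfare and effort. It then has no further trade-off to make, since one hurdle mechanism selects the ablest candidates in every group. For other densities that mechanism need not be best, and Theorem 4.4 gives the optimal value when there are finitely many ability levels.

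Our results concern a continuum of agents, bounded valuations, linear effort cost and linear merit. The merit results assume that ability cannot be concealed at the first test, or that a productive task with an ability-independent cost is available. The schedule in Theorem 4.1 comes from a fixed-point argument, and we do not give the optimal profile in closed form. It would be valuable to know whether a uniformly best mechanism still exists with finitely many agents, with convex effort costs, or when groups also differ in their ability distributions.
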